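\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{How Much Rank Does Compressed Momentum Need?\\ The Randomized SVD Beats the Exact SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MLorc saves memory by compressing the momentum to rank $r$ after every step, on the grounds that the uncompressed momentum is nearly low-rank. We ask whether this property makes the stored momentum follow the uncompressed one. Suppose the latter is always close to rank $s$, and let $h$ be the half-life of the moving average. With the exact SVD, the critical rank is $s(h+O(1))$. Below it, an arbitrarily small error can grow exponentially while the true momentum has rank exactly $s$. With the plain randomized SVD that MLorc runs, rank $s+1+0.85\,s\sqrt h$ suffices, even if the gradients depend on earlier sketches. With oversampling $p$, $q$ power iterations and a final truncation, the critical rank is of order
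\[
\min\{s,p\}\,h+s\,h^{(4q+1)/(4q+2)},
\]
with absolute constants, for all $s\ge3$. Both standard ways of making one compression more accurate therefore raise the rank that repeated compression needs.
\end{abstract}

\section{INTRODUCTION}

An optimizer with momentum keeps an exponential moving average of its gradients. For a matrix parameter, this average is as large as the parameter itself. MLorc \citep{mlorc} keeps a rank-$r$ matrix in its place. Each step decays the stored matrix, adds the new gradient, and recompresses the sum with a randomized SVD (RSVD) \citep{hmt}.

The evidence for this design is that, in ordinary fine-tuning, a few singular values carry much of the nuclear norm of the momentum. This shows that compressing the true momentum \emph{once} loses little. MLorc, however, never sees the true momentum. It compresses a matrix that already contains all earlier compression errors, and these errors compete with the signal for the $r$ available directions. This leads to our question.

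\begin{quote}
\emph{If the uncompressed momentum is always close to rank $s$, how large must $r$ be for the compressed momentum to stay close to it?}
\end{quote}

One might expect $r=O(s)$ to be enough, and the exact SVD to be the ideal that RSVD approximates. Both expectations fail in the worst case. The answer depends on the half-life $h=\ln2/\ln(1/\beta)$, where $\beta$ is the momentum parameter. We prove the following.

\begin{itemize}
\item The exact SVD needs rank $s(h+O(1))$ (Theorem~\ref{thm:svd}). At $\beta=0.99$, following a rank-one momentum takes rank exactly $69$.
\item RSVD without oversampling, which is the setting of all the MLorc experiments, needs only rank $O(s\sqrt h)$ (Theorem~\ref{thm:rsvd}). In the same example, rank $10$ suffices. The reason is a new inequality: for every $A$ and every $L$ of rank at most $s\le r-2$,
\begin{equation}\label{eq:key}
\E\|\mathrm{RSVD}_r(A)-L\|_*\le\sqrt{1+\Big(\frac{s}{r-s-1}\Big)^2}\;\|A-L\|_* .
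\end{equation}
The excess over $1$ is quadratic in $s/r$.
\item For $s\ge 3$ we determine the critical rank, up to absolute constants, for every amount of oversampling and every number of power iterations (Theorem~\ref{thm:all}).
\end{itemize}

\section{RELATED WORK}

\textbf{Low-rank optimizer states.} Besides MLorc, the methods of \citet{mofasgd} and \citet{wang} also maintain a factored momentum. \citet{mlorc} bound each compression residual by comparing with the previous low-rank state. \citet{moayedikia} uses the same comparison to obtain dimension-free bounds with error feedback. These residual bounds are proportional to gradient norms. They do not tend to zero as the true momentum approaches rank $s$.

\textbf{Repeated truncation.} Truncation can move a matrix away from a low-rank target. In the Frobenius norm, the expansion factor is at most the golden ratio \citep{hackbusch}. For sparse vectors, and so for diagonal matrices, \citet{shenli} find the tight Euclidean factor, which is $1+\Theta(\sqrt{s/r})$. Iterating such a factor requires $r\gtrsim sh^2$. Theorem~\ref{thm:svd} lowers this to $sh$ and shows that the leading constant is right. It is known that deliberate shrinkage can improve on hard truncation, in Frequent Directions \citep{liberty} and in iterative thresholding \citep{liubarber}. Our proof shows that RSVD supplies enough shrinkage of its own to change the order of the critical rank.

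\textbf{Randomized low-rank approximation.} The error of a single RSVD is well understood \citep{hmt,epperly}. Combining a bound on this error with the triangle inequality gives an expansion factor of at least $2$, which covers only $\beta<1/2$. \citet{dllm} and \citet{dr} show that the expected sketching projection behaves like ridge regularization. That idea motivates our upper bounds. Lemma~\ref{lem:flat} is the form of it that we need, with no condition on the spectrum. Fixed linear sketches \citep{tropp} avoid recompression altogether. Their standard guarantees require data independent of the sketch, whereas gradients depend on the optimizer's earlier outputs.

\section{PRELIMINARIES AND MAIN RESULTS}

We first define stability and then state the thresholds. All proofs are in Appendix~\ref{app}.

\subsection{Preliminaries}

\textbf{Notation.} The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_{1,1}$ for the operator, Frobenius, nuclear and entrywise $\ell_1$ norms. The tail
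\[
\tau_s(A)=\sum_{i>s}\sigma_i(A)=\min_{\rank L\le s}\|A-L\|_*
\]
measures the distance to rank $s$. The ratio plotted by \citet{mlorc} is $1-\tau_8/\|\cdot\|_*$. All projectors are orthogonal. Throughout, $r\ge s\ge1$ and $\beta=2^{-1/h}$ with $h\ge1$.

\subsubsection{Compressors}

Let $\cH_r$ be the rank-$r$ truncated SVD, with any measurable rule for ties. For $A\in\R^{m\times n}$ and integers $p,q\ge0$, draw a standard Gaussian $\Omega\in\R^{n\times(r+p)}$ and set
\[
\cR_{r,p,q}(A)=\cH_r(PA),\qquad P=\text{the projector onto }\range\big((AA^\top)^qA\Omega\big).
\]
The MLorc experiments use $\mathrm{RSVD}_r=\cR_{r,0,0}$, for which the final truncation does nothing. Here $r$ always denotes the stored rank. Keeping all $r+p$ sketched directions is $\mathrm{RSVD}_{r+p}$ in our notation.

\subsubsection{Stability}

Given gradients $g_t$ and a compressor $\cC$, start from $M_0=X_0=0$ and define
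\[
M_t=\beta M_{t-1}+(1-\beta)g_t,\qquad A_t=\beta X_{t-1}+(1-\beta)g_t,\qquad X_t=\cC(A_t).
\]
Thus $X_t$ is the stored momentum, and $M_t$ is the uncompressed momentum of the same gradients. The error $E_t=X_t-M_t$ satisfies
\begin{equation}\label{eq:err}
A_t=M_t+\beta E_{t-1},\qquad E_t=\beta E_{t-1}+\cC(A_t)-A_t .
\end{equation}
A \emph{stream} is any sequence of integrable random matrices $g_t$ such that the sketch $\Omega_t$ is independent of $(g_1,\dots,g_t,\Omega_1,\dots,\Omega_{t-1})$. Gradients may depend on all earlier sketches, as they do in training. A stream can equally be specified by choosing $M_t$ or $A_t$ at each step.

\begin{definition}
The compressor is \emph{stable} with constant $K$ if, in every dimension and for every stream,
\[
\E\|E_t\|_*\le K\max_{j\le t}\E\,\tau_s(M_j)\qquad\text{for all }t.
\]
It is \emph{unstable} if, in some dimension, there is a stream that is bounded up to a fixed time $t_0$ and satisfies, almost surely,
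\[
\rank M_t\le s\ \text{ and }\ \|M_t\|\le2\|E_{t-1}\|\ \text{ for all }t>t_0,\qquad \liminf_{t\to\infty}\tfrac1t\ln\|E_t\|>0 .
\]
\end{definition}

By Fatou's lemma, an unstable compressor is not stable. The failure does not depend on having large gradients. Our unstable streams can be scaled down and stopped when $\|E_t\|$ first exceeds $1/2$. The error then reaches $1/2$ although $\|M_t\|\le1$ throughout and $\sum_t\tau_s(M_t)$ is as small as we like.

\subsection{Rank Thresholds}

\subsubsection{The Exact SVD}

\begin{theorem}\label{thm:svd}
\begin{enumerate}
\item[(a)] $\cH_r$ is stable if $\lfloor r/s\rfloor>h$.
\item[(b)] Let $k=\lceil r/s\rceil$. If $\beta^k+\beta^{k+1}>1$, and in particular if $k\le h-\frac12$, then $\cH_r$ is unstable. The stream is deterministic and consists of diagonal matrices of size $r+s$.
\end{enumerate}
\end{theorem}

In the stream of part (b), old errors occupy all $r$ stored directions. The true momentum is discarded at every step and becomes the newest part of the error.

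\subsubsection{The Randomized SVD}

\begin{theorem}\label{thm:rsvd}
\begin{enumerate}
\item[(a)] Let $r\ge s+2$, and let $\rho$ be the square root in \eqref{eq:key}. Then \eqref{eq:key} holds. If $\beta\rho<1$, then $\mathrm{RSVD}_r$ is stable with $K=(1+\rho)/(1-\beta\rho)$. This is the case whenever $r\ge s+1+0.85\,s\sqrt h$.
\item[(b)] If $s\ge3$ and $r\le\sqrt{s(s-2)h/13}$, then $\mathrm{RSVD}_r$ is unstable.
\end{enumerate}
\end{theorem}

The proof of (a) balances two effects. Let $D$ be the error before compression, and let $\lambda$ be the largest root-mean-square size of the RSVD residual in any one direction. The signal occupies $s$ directions, so losing part of it adds at most $s\lambda$ to the error. But the residual is spread over at least about $r$ directions, and most of these hold only error. Losing those parts removes about $r^2\lambda^2/(2\|D\|_*)$ or more. For every $\lambda$, the net increase is $O(s^2/r^2)\|D\|_*$. The exact SVD leaves its retained directions untouched and has no such compensation. Table~\ref{tab} compares the two.

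\begin{table}[h]
\centering
\caption{Ranks given by Theorems~\ref{thm:svd} and~\ref{thm:rsvd}(a).}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\beta$ & $0.9$ & $0.95$ & $0.99$ & $0.999$\\
Half-life $h$ & $6.58$ & $13.51$ & $68.97$ & $692.80$\\
\midrule
Exact SVD is unstable for $r\le$ & $6s$ & $13s$ & $68s$ & $692s$\\
Exact SVD is stable for $r\ge$ & $7s$ & $14s$ & $69s$ & $693s$\\
RSVD is stable for $r\ge$ & $3.07s+1$ & $4.05s+1$ & $8.02s+1$ & $23.35s+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Oversampling and Power Iterations}

\begin{theorem}\label{thm:all}
For $p,q\ge0$, put
\[
\alpha=\frac{4q+1}{4q+2},\qquad r_\star=\max\big\{\min\{s,p\}\,h,\ s\,h^{\alpha}\big\}.
\]
\begin{enumerate}
\item[(a)] If $r\ge6r_\star+2s+1$, then $\cR_{r,p,q}$ is stable with $K=8h$.
\item[(b)] If $r\le r_\star/12$, and either $s\ge3$ or $p\ge1$, then $\cR_{r,p,q}$ is unstable.
\end{enumerate}
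\end{theorem}

For fixed $s\ge3$, one power iteration raises the order of the critical rank from $h^{1/2}$ to $h^{5/6}$. One extra sketch column, followed by truncation, raises it to $h$. \citet{mlorc} chose $p=0$ to save computation. The theorem shows that $p=q=0$ also has the smallest critical rank in this family when $h$ is large.

\subsubsection{A Consequence for Convergence}

MLorc-Lion takes the step $W_{t+1}=W_t-\gamma\sign(c_t)$, where $c_t=\beta_1X_{t-1}+(1-\beta_1)g_t$. Its second momentum parameter is our $\beta$. Let $d=mn$.

\begin{corollary}\label{cor}
Let $f$ be $L_f$-smooth in the Frobenius norm, with $\Delta=f(W_1)-\inf f<\infty$. Given the past, let $g_t$ have mean $\nabla f(W_t)$ and variance at most $\sigma^2$. Suppose the compressor is stable with constant $K$, and $\E\,\tau_s(M_t)\le\varepsilon$ for $t\le T$. Then, for every $\beta_1\in[0,1]$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(W_t)\|_{1,1}\le\frac{\Delta}{\gamma T}+\frac{3dL_f\gamma}{1-\beta}
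+2\sqrt d\Big(\frac{\|\nabla f(W_1)\|_F}{(1-\beta)T}+\big(1-\beta_1+\sqrt{1-\beta}\big)\sigma+K\varepsilon\Big).
\]
\end{corollary}

Compression enters only through $K\varepsilon$. The convergence theorem of \citet{mlorc} makes no low-rank assumption, but requires $p\ge2$ and $\beta_1=O(d^{-1/2})$. The corollary uses the low-rank assumption to cover $p=0$ and all $\beta_1$.

\section{CONCLUSIONS AND FUTURE WORK}

A low-rank momentum does not by itself justify recompression at every step. The stored rank must also grow with the half-life: linearly for the exact SVD, and as its square root for the plain RSVD.

These are worst-case results. We ran no experiments and do not claim that training produces the unstable streams. The constant $K$ is of order $h$, so the upper bounds are informative only for small tails. For the exact SVD this factor is unavoidable (Remark~\ref{rem}). Our results apply to Lion's momentum and AdamW's first moment, but not to MLorc's nonlinear correction of the second moment.

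Two questions remain. The lower bound $sh^\alpha$ uses gradients that depend on earlier sketches, and we do not know the threshold of RSVD for streams fixed in advance. We also have no matching lower bound when $p=0$ and $s\le2$.

\appendix
\section{Proofs}\label{app}

Lemmas~\ref{lem:reduce}--\ref{lem:step} give the upper bounds, and Lemma~\ref{lem:det} gives the randomized lower bounds. The theorems follow them. We write $\nu=2q+1$, so that $\alpha=1-1/(2\nu)$.

\subsection{Lemmas}

\begin{lemma}[From one step to stability]\label{lem:reduce}
Let $c_1,c_2\ge1$. Let $V$ be a nonnegative, positively homogeneous function of matrices that is $c_1$-Lipschitz in the nuclear norm and satisfies $\|D\|_*\le c_2V(D)$ whenever $\rank D\le r+s$. Suppose that
\[
\E\,V(\cC(A)-L)\le\rho\,V(A-L)
\]
for all $A$ and all $L$ of rank at most $s$. If $\beta\rho<1$, then $\cC$ is stable with $K=c_1c_2(1+\rho)/(1-\beta\rho)$.
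\end{lemma}

\begin{proof}
Fix $T$ and let $\varepsilon=\max_{t\le T}\E\,\tau_s(M_t)$. Put $L_t=\cH_s(M_t)$ and $N_t=M_t-L_t$. By \eqref{eq:err},
\[
A_t-L_t=\beta(X_{t-1}-L_{t-1})+N_t-\beta N_{t-1}.
\]
The pair $(A_t,L_t)$ is independent of $\Omega_t$. So $v_t=\E\,V(X_t-L_t)$ satisfies $v_0=0$ and $v_t\le\beta\rho\,v_{t-1}+c_1\rho(1+\beta)\varepsilon$ for $t\le T$. Since $X_T-L_T$ has rank at most $r+s$,
\[
\E\|E_T\|_*\le c_2v_T+\varepsilon\le c_1c_2\Big(\frac{\rho(1+\beta)}{1-\beta\rho}+1\Big)\varepsilon=K\varepsilon.\qedhere
\]
\end{proof}

\begin{lemma}[One exact truncation]\label{lem:trunc}
Let $\rank L\le s$ and $D=A-L$. Then $\cH_r(A)-L=\Pi D-Y$, where $\Pi$ is a projector, $\rank Y\le s$, and
\[
\sigma_i(Y)\le\sigma_{r+i}(A)\le\sigma_{r-s+i}(D)\qquad(i\ge1).
\]
\end{lemma}

\begin{proof}
Write $\cH_r(A)=PA$, where $P$ projects onto the retained left singular vectors, and put $R=(I-P)A$. Let $\Pi$ project onto $\range P+\range L$. Then
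\[
PA-L=\Pi(PA-L)=\Pi D-\Pi R.
\]
The matrix $Y=\Pi R=(\Pi-P)R$ has rank at most $s$, and $\sigma_i(Y)\le\sigma_i(R)=\sigma_{r+i}(A)$. The last inequality of the lemma is Weyl's inequality for $A=D+L$.
\end{proof}

\begin{lemma}[The RSVD residual is spread out]\label{lem:flat}
Let $B\in\R^{m\times n}$, let $\Omega\in\R^{n\times\ell}$ be standard Gaussian, and let $P$ project onto $\range(B\Omega)$. Then $S=B^\top(I-P)B$ satisfies
\[
(\ell-1)\,\|\E S\|\le\tr\E S .
\]
\end{lemma}

\begin{proof}
If $n\le\ell$, then $S=0$ almost surely, so let $n>\ell$. With $G=B^\top B$,
\begin{equation}\label{eq:var}
x^\top Sx=\min_y\,(x-\Omega y)^\top G(x-\Omega y).
\end{equation}
If $G$ is replaced by $G+\delta I$, the right side decreases to $x^\top Sx$ as $\delta\downarrow0$. By dominated convergence and rotation invariance, we may therefore take $G=\diag(\gamma_1,\dots,\gamma_n)\succ0$. Changing the signs of rows of $\Omega$ shows that $\E S$ is diagonal.

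The minimizer in \eqref{eq:var} is $y=Tx$, where $T=(\Omega^\top G\Omega)^{-1}\Omega^\top G$. Hence $S\Omega=0$ and $\Omega T=I-G^{-1}S$. Differentiating \eqref{eq:var} at the minimizer gives $dS=-S\,d\Omega\,T-T^\top d\Omega^\top S$, so
\[
\frac{\partial S_{ic}}{\partial\Omega_{cj}}=-S_{ic}T_{jc}-T_{ji}S_{cc}.
\]
For almost every value of the other entries, $S_{ic}$ is a rational function of $\Omega_{cj}$, of bounded degree and bounded by $\|G\|$. It is therefore smooth, with uniformly bounded total variation. This justifies Gaussian integration by parts in the identity $0=(S\Omega\Omega^\top)_{ii}=\sum_{c,j}\Omega_{cj}\,S_{ic}\Omega_{ij}$, which gives
\begin{align*}
0&=\E\big[\ell S_{ii}-(\Omega TS)_{ii}-(\Omega T)_{ii}\tr S\big]\\
&=(\ell-1)\E S_{ii}-\E\tr S+\gamma_i^{-1}\,\E\big[(S^2)_{ii}+S_{ii}\tr S\big].
\end{align*}
The last term is nonnegative because $S\succeq0$.
\end{proof}

\begin{lemma}[One randomized projection]\label{lem:step}
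Let $P$ project onto $\range((AA^\top)^qA\Omega)$, where $\Omega$ is standard Gaussian with $\ell$ columns. Let $\rank L\le s$. Then $\E\|PA-L\|_*\le\rho\|A-L\|_*$, where
\[
\rho=\sqrt{1+\Big(\frac{s}{\ell-s-1}\Big)^2}\quad\text{if $q=0$ and $\ell\ge s+2$.}
\]
For any $q\ge0$ and $\ell\ge2s+2$, one may also take $\rho=1+\big(\frac{s}{\ell-2s-1}\big)^{1/\alpha}$.
\end{lemma}

\begin{proof}
Put $D=A-L$. If $D=0$, then $PA=A$ almost surely, so assume $D\ne0$. Let $Q=\E(I-P)$ and $Z=Q^{1/2}A$.

\emph{Step 1: what the projection adds and removes.} Since $PA-L=PD-(I-P)L$,
\[
\E\big[(PA-L)^\top(PA-L)\big]=D^\top(I-Q)D+L^\top QL=J^\top J,\qquad
J=\begin{pmatrix}(I-Q)^{1/2}D\\-Q^{1/2}L\end{pmatrix}.
\]
The trace of the square root is concave, so $\E\|PA-L\|_*\le\|J\|_*$.

Let $\Pi$ project onto $\range(Q^{1/2}L)$, which has dimension at most $s$. Define
\[
J_0=\begin{pmatrix}(I-Q)^{1/2}D\\ \Pi Q^{1/2}D\end{pmatrix},\qquad J_1=(I-\Pi)Q^{1/2}D=(I-\Pi)Z.
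\]
We have $-Q^{1/2}L=\Pi Q^{1/2}D-\Pi Z$ and $\rank(\Pi Z)\le s$. Therefore
\begin{equation}\label{eq:J}
\|J\|_*\le\|J_0\|_*+s\|Z\|,\qquad \tau_s(Z)\le\|J_1\|_* .
\end{equation}
Also $J_0^\top J_0+J_1^\top J_1=D^\top D$, so the vertical stack of $J_0$ and $J_1$ has nuclear norm $\|D\|_*$. Let $U_0,U_1$ be the polar factors of $J_0,J_1$. The stack of $U_0\cos\phi$ and $U_1\sin\phi$ has operator norm at most $1$. Duality gives $\|J_0\|_*\cos\phi+\|J_1\|_*\sin\phi\le\|D\|_*$ for every $\phi$, that is,
\begin{equation}\label{eq:pyth}
\|J_0\|_*^2+\|J_1\|_*^2\le\|D\|_*^2 .
\end{equation}

\emph{Step 2: bounding $\|Z\|$.} Let $A=\sum_ia_iu_iv_i^\top$ be a compact SVD, and put $\pi_i=u_i^\top Qu_i\in[0,1]$. By sign symmetry, $u_i^\top Qu_j=0$ for $i\ne j$. So the singular values of $Z$ are the numbers $z_i=a_i\sqrt{\pi_i}$, in some order. Put
\[
f_i=a_i\pi_i^{1/(2\nu)}=z_i^{1/\nu}a_i^{1-1/\nu},\qquad\lambda=\max_if_i\ge\|Z\|.
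\]
Lemma~\ref{lem:flat} for $B=\sum_ia_i^\nu u_iv_i^\top$ says that $\sum_if_i^{2\nu}\ge(\ell-1)\lambda^{2\nu}$. Since $f_i\le\lambda$, it follows that $\sum_if_i\ge(\ell-1)\lambda$.

If $q=0$, then $f_i=z_i$, and \eqref{eq:J} gives $(\ell-s-1)\lambda\le\tau_s(Z)\le\|J_1\|_*$. For general $q$, delete the indices of the $s$ largest $z_i$ and of the $s$ largest $a_i$. H\"older's inequality on the remaining indices gives
\[
(\ell-2s-1)\lambda\le\tau_s(Z)^{1/\nu}\,\tau_s(A)^{1-1/\nu}\le\|J_1\|_*^{1/\nu}\|D\|_*^{1-1/\nu}.
\]

\emph{Step 3: balancing.} Let $u=\|J_1\|_*/\|D\|_*\in[0,1]$. Let $\eta=s/(\ell-s-1)$ for the first claim and $\eta=s/(\ell-2s-1)$ for the second. By \eqref{eq:J}, \eqref{eq:pyth} and Step 2,
\[
\E\|PA-L\|_*\le\big(\sqrt{1-u^2}+\eta u^{1/\nu}\big)\|D\|_* .
\]
If $\nu=1$, the factor is at most $\sqrt{1+\eta^2}$ by Cauchy--Schwarz. In general, use $\sqrt{1-u^2}\le1-u^2/2$ and Young's inequality $\eta u^{1/\nu}\le u^2/(2\nu)+\alpha\eta^{1/\alpha}$.
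\end{proof}

\begin{lemma}[Growth of the determinant]\label{lem:det}
Let $s\ge3$, $p\le s/2$, $k=\lfloor s/2\rfloor$ and $n=r+p+k$. Then $\cR_{r,p,q}$ is unstable if, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:rate}
\frac{k+p}{n}\ln(1+\theta)-\frac{k(n-s)}{n(s-k-1)}\,\theta^{2\nu}>\frac{\ln2}{h}.
\end{equation}
\end{lemma}

\begin{proof}
We use $n\times n$ matrices. For invertible $A$, almost surely $\cR_{r,p,q}(A)=P'A$, where $P'$ is a rank-$r$ projector with $P'\preceq P$.

\emph{The stream.} For $t\le n$, take $A_t=-I$. By \eqref{eq:err}, $E_t\succeq\beta E_{t-1}+(I-P_t)$. The kernels of the $P_t$ are independent, uniformly distributed $k$-dimensional subspaces. Hence $E_n\succ0$ almost surely.

Now let $t>n$, and suppose that $E_{t-1}$ is invertible. In its left and right singular bases, $\beta E_{t-1}=D=\diag(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>0$. In these bases, the new sketch $\Omega$ is still Gaussian and independent of the past. Take
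\[
A_t=A=\diag(d_1,\dots,d_{n-s},-a,\dots,-a),\qquad a=\theta d_{n-s+1}.
\]
Then $M_t=A-D$ has rank $s$ and norm at most $2\|E_{t-1}\|$.

\emph{The determinant.} Below, subscripts $1$ and $2$ on a matrix select its first $n-s$ rows and its last $s$ rows. Let the $k+p$ columns of $Y$ be an orthonormal basis of $\ker P'$. Then $E_t=D-YY^\top A$, and Sylvester's determinant identity gives
\begin{equation}\label{eq:det}
\frac{\det E_t}{\det D}=\det\big(Y^\top(I-AD^{-1})Y\big)\ge(1+\theta)^{k+p}\det(Y_2^\top Y_2).
\end{equation}
The inequality holds because the diagonal matrix $I-AD^{-1}$ has $n-s$ zero entries followed by $s$ entries that are at least $1+\theta$.

Choose $Y=[\,U\ \ U'\,]$, where $U$ spans $\ker P$ and $U'$ spans $\range(P-P')$. We claim that $U'_1=0$. Let $F$ be the span of the last $s$ coordinate vectors. A unit vector $y$ has $\|A^\top y\|\ge a$, with equality exactly when $y\in F$. Moreover $\dim(F\cap\range P)\ge s-k\ge p$. So the $p$ smallest nonzero singular values of $PA$ equal $a$, and their left singular vectors lie in $F$. This proves the claim. It follows that
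\[
\det(Y_2^\top Y_2)=\det(I-Y_1^\top Y_1)=\det(I-U_1^\top U_1)=\det(U_2^\top U_2).
\]

Let $\Psi\in\R^{n\times k}$ be a basis of $\ker\Omega^\top$. Then $T=A^{-\nu}\Psi$ is a basis of $\ker P$. Since $a/d_i\le\theta$ for $i\le n-s$,
\begin{equation}\label{eq:angle}
-\ln\det(U_2^\top U_2)=\ln\frac{\det(T^\top T)}{\det(T_2^\top T_2)}\le\tr\big[(T_2^\top T_2)^{-1}T_1^\top T_1\big]\le\theta^{2\nu}\xi_t,
\end{equation}
where $\xi_t=\tr[(\Psi_2^\top\Psi_2)^{-1}\Psi_1^\top\Psi_1]$.

\emph{The growth rate.} The number $\xi_t$ depends only on $\range\Psi$, which is uniformly distributed and independent of the past. So the $\xi_t$ are i.i.d., and we may compute their mean with a Gaussian $\Psi$. The inverse Wishart formula $\E(\Psi_2^\top\Psi_2)^{-1}=I/(s-k-1)$ gives $\E\xi_t=k(n-s)/(s-k-1)$. By \eqref{eq:det} and \eqref{eq:angle}, $E_t$ is almost surely invertible, and
\[
\ln|\det E_t|\ge\ln|\det E_{t-1}|+n\ln\beta+(k+p)\ln(1+\theta)-\theta^{2\nu}\xi_t .
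\]
By \eqref{eq:rate} and the strong law of large numbers, $\|E_t\|\ge|\det E_t|^{1/n}$ grows exponentially.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:svd}}

\textbf{(a)} Let $k=\lfloor r/s\rfloor$ and $\rho=2^{1/k}$. Group the singular values into blocks of $s$, and give later blocks larger weights:
\[
b_j(D)=\sum_{i=(j-1)s+1}^{js}\sigma_i(D),\qquad V(D)=\sum_{j=1}^k\rho^{j-1}b_j(D).
\]
The weights lie in $[1,2]$, so $V$ is $2$-Lipschitz in the nuclear norm by Mirsky's inequality. If $\rank D\le r+s\le3ks$, then $\|D\|_*\le3V(D)$.

Write $b_j=b_j(A-L)$ and $b_j'=b_j(\cH_r(A)-L)$. In Lemma~\ref{lem:trunc}, $Y$ has rank at most $s$, and $\|Y\|_*\le b_k$ because $r\ge ks$. Weyl's inequality and the triangle inequality for Ky Fan norms give
\[
b'_{j+1}\le b_j,\qquad\sum_{j=1}^kb_j'\le\sum_{j=1}^kb_j+b_k .
\]
Hence
\[
V(\cH_r(A)-L)=\sum_{j=1}^kb'_j+\sum_{j=1}^{k-1}(\rho^j-1)b'_{j+1}\le\sum_{j=1}^{k-1}\rho^jb_j+2b_k=\rho\,V(A-L).
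\]
Since $k>h$, we have $\beta\rho<1$, and Lemma~\ref{lem:reduce} applies.

\medskip\noindent\textbf{(b)} If $k\le h-\frac12$, then $\beta^k+\beta^{k+1}>2\beta^{k+1/2}\ge1$. So in either case we can choose $\theta\in(\frac12,\beta)$ with $\theta^k+\theta^{k+1}>1$. Let $n=r+s$ and $d_i=\theta^{\lceil i/s\rceil}$ for $i\le n$.

For $t\le n$, let $A_t$ be diagonal, with an arbitrary number $x_t$ in position $t$, with $r$ other entries equal to $|x_t|+1$, and with zeros elsewhere. Then $E_t=\beta E_{t-1}-x_te_te_t^\top$. We can therefore arrange that $\beta E_n=\diag(d_1,\dots,d_n)$.

Suppose that, after permuting coordinates, $\beta E_{t-1}=c\diag(d_1,\dots,d_n)$ with $c>0$. Let $M_t$ be diagonal, equal to $-c$ in the last $s$ positions and zero elsewhere. Then
\[
A_t=c\diag(d_1,\dots,d_r,\ d_{r+1}-1,\dots,d_n-1).
\]
For $i>r$ we have $0<1-d_i\le1-\theta^{k+1}<\theta^k=d_r$. So truncation deletes exactly the last $s$ entries, and
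\begin{equation}\label{eq:orbit}
E_t=c\diag(d_1,\dots,d_r,1,\dots,1).
\end{equation}
We have $d_1=\dots=d_s=\theta$ and $d_{i+s}=\theta d_i$. Thus $\beta E_t$ again has the assumed form, with $c$ replaced by $c\beta/\theta$. The error grows by the factor $\beta/\theta>1$ at every step. Finally, $\rank M_t=s$ and $\|M_t\|=c\le2\|E_{t-1}\|$. \qed

\begin{remark}\label{rem}
Let $k_0=\lfloor h-\frac12\rfloor\ge1$. At every rank, a stability constant for $\cH_r$ must satisfy $K\ge k_0/4$. Indeed, stability forces $r\ge k_0$. Run the stream above with $s'=\lceil r/k_0\rceil\le2r/k_0$ in place of $s$. Then $\tau_s(M_t)\le cs'$. On the other hand, \eqref{eq:orbit} and $\theta^k>\frac12$ give $\|E_t\|_*\ge cr/2$. Since $c$ increases to infinity, $K\ge r/(2s')\ge k_0/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rsvd}}

\textbf{(a)} Lemma~\ref{lem:step} with $q=0$ and $\ell=r$ is \eqref{eq:key}. Apply Lemma~\ref{lem:reduce} with $V=\|\cdot\|_*$. If $r-s-1\ge0.85\,s\sqrt h$, then
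\[
\rho^2\le1+\frac1{0.7225\,h}<1+\frac{2\ln2}{h}\le\beta^{-2}.
\]

\noindent\textbf{(b)} Use Lemma~\ref{lem:det} with $p=q=0$. Put $c=(n-s)/(s-k-1)>0$ and $\theta=1/(2c+1)$. Since $\ln(1+\theta)\ge\theta-\theta^2/2$, the left side of \eqref{eq:rate} is at least
\[
\frac{k}{n(4c+2)}=\frac{k(s-k-1)}{(r+k)\big(4r-2(s-k)-2\big)}\ge\frac{s(s-2)/4}{(r+k)(4r-2k)}\ge\frac{s(s-2)}{18r^2}.
\]
By assumption this is at least $13/(18h)$, which exceeds $(\ln2)/h$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\bar p=\min\{s,p\}$.

\medskip\noindent\textbf{(a)} Apply Lemma~\ref{lem:trunc} to $PA$, which has rank at most $r+p$. The resulting $Y$ has rank at most $\bar p$, and $\|Y\|\le\sigma_{r-s+1}(PA-L)$. Therefore
\[
\|\cH_r(PA)-L\|_*\le\Big(1+\frac{\bar p}{r-s+1}\Big)\|PA-L\|_* .
\]
Together with Lemma~\ref{lem:step}, this verifies the hypothesis of Lemma~\ref{lem:reduce} for $V=\|\cdot\|_*$ and
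\[
\rho=\Big(1+\frac{\bar p}{r-s+1}\Big)\Big(1+\Big(\frac{s}{r-2s-1}\Big)^{1/\alpha}\Big)\le\Big(1+\frac1{6h}\Big)^2\le e^{1/(3h)}.
\]
Since $h\ge1$, we have $1-\beta\rho\ge1-(e^{1/3}/2)^{1/h}\ge(1-e^{1/3}/2)/h$. Thus
\[
K\le\frac{1+e^{1/3}}{1-e^{1/3}/2}\,h<8h.
\]

\noindent\textbf{(b)} From $s\le r\le r_\star/12\le sh/12$ we get $h\ge12$.

Suppose first that $r\le\bar ph/6$. Then $\bar p\ge1$ and $\lceil r/\bar p\rceil\le h-\frac12$. Theorem~\ref{thm:svd}(b), with $\bar p$ in place of $s$, gives an unstable stream for $\cH_r$ in dimension $r+\bar p\le r+p$. In that dimension $\Omega$ almost surely has full row rank. So $PA=A$, and $\cR_{r,p,q}$ coincides with $\cH_r$.

Otherwise $r_\star\ge12r>2\bar ph$. Then $r_\star=sh^\alpha$ and $p<s/2$, so the hypothesis gives $s\ge3$. In the notation of Lemma~\ref{lem:det},
\[
n-s\le r,\qquad s-k-1\ge\frac s4,\qquad\frac{k+p}{n}\ge\frac{k}{r+k}\ge\frac{s}{4r}.
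\]
Choose $\theta=(s/(12r))^{1/(4q+1)}$. Using $\ln(1+\theta)\ge\theta\ln2$, the left side of \eqref{eq:rate} is at least
\[
\frac{k+p}{n}\Big(\theta\ln2-\frac{4r}{s}\theta^{4q+2}\Big)\ge\frac{s}{4r}\cdot\frac\theta3=\Big(\frac{s}{12r}\Big)^{1/\alpha}\ge\frac1h>\frac{\ln 2}{h}.
\]
Lemma~\ref{lem:det} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

We follow the analysis of Lion by \citet{dong}. Put $\zeta_t=g_t-\nabla f(W_t)$ and $\delta_t=M_{t-1}-\nabla f(W_t)$. Then
\[
\delta_{t+1}=\beta\delta_t+(1-\beta)\zeta_t+\nabla f(W_t)-\nabla f(W_{t+1}).
\]
The $\zeta_t$ are martingale differences, and $\|W_{t+1}-W_t\|_F\le\gamma\sqrt d$. Unrolling the recursion gives
\[
\E\|\delta_t\|_F\le\beta^{t-1}\|\nabla f(W_1)\|_F+\sqrt{1-\beta}\,\sigma+\frac{L_f\gamma\sqrt d}{1-\beta}.
\]
Next, $c_t-\nabla f(W_t)=\beta_1(\delta_t+E_{t-1})+(1-\beta_1)\zeta_t$, and stability gives $\E\|E_{t-1}\|_F\le K\varepsilon$. Smoothness and the scalar inequality $x\sign(y)\ge|x|-2|x-y|$ give
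\[
f(W_{t+1})\le f(W_t)-\gamma\|\nabla f(W_t)\|_{1,1}+2\gamma\sqrt d\,\|c_t-\nabla f(W_t)\|_F+\tfrac12dL_f\gamma^2 .
\]
Take expectations, sum over $t\le T$, and divide by $\gamma T$. \qed

\end{document}
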